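# The Drift of Sign Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign gradient descent is steepest descent in the $\ell_\infty$-norm, and on smooth convex functions it is usually credited with the $O(1/T)$ rate of gradient descent. That guarantee depends on the radius of a sublevel set, whereas gradient descent needs only the initial distance to a minimizer. In this work, we determine the rate of sign-based methods in terms of the initial distance. With the standard step size, the worst-case exponent is exactly $1/5$. With the best possible step sizes and momentum, the error is $\Theta(T^{-1/3})$, and a single function defeats all choices at once. With decoupled weight decay $\lambda$, it is $\Theta(\min\{T^{-1/3},1/(\lambda^2T)\})$ at unit distance. Weight decay thus reduces the iteration count from $\varepsilon^{-3}$ to $\varepsilon^{-1}$, which no learning rate schedule can do. The lower bounds cover Signum, Lion, Muon and greedy coordinate descent, and extend to Adam. We also show that among all $\ell_p$-norms, only the Euclidean norm gives steepest descent a dimension-free $O(1/T)$ rate.

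## 1 Introduction

Let $f\colon\mathbb R^d\to\mathbb R$ be convex, with a minimizer $x^\star$ and minimum $f^\star$. We call $f$ *$L$-smooth* in a norm if $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$, where $\|\cdot\|_*$ is the dual norm. Writing $g_t=\nabla f(x_t)$, steepest descent with step size $\alpha/L$ is

$$x_{t+1}=x_t-\frac{\alpha}{L}\|g_t\|_*\,u_t,\qquad u_t\in\arg\max_{\|u\|\le1}\langle g_t,u\rangle. \tag{1}$$

The standard choice is $\alpha=1$. The Euclidean norm gives gradient descent (GD). The maximum norm gives sign gradient descent (signGD), with $u_t=\operatorname{sign}(g_t)$. Balles, Pedregosa and Le Roux (2020) argued that $\ell_\infty$-smoothness is the right assumption for sign-based methods, and compared signGD with GD through their smoothness constants and dual gradient norms.

**Convex Rates of Sign-Based Methods.** That comparison treats all steepest descent methods as having a common rate. For convex functions, this rate is the bound

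$$f(x_T)-f^\star\le \frac{2LR_{\rm lev}^2}{T+4}$$

of Kelner et al. (2014), where $R_{\rm lev}$ is the largest distance from a point of $\{f\le f(x_0)\}$ to the set of minimizers. Balles et al. describe it as depending on the initial distance. For GD, one may indeed replace $R_{\rm lev}$ by any $R\ge\|x_0-x^\star\|$. But $R_{\rm lev}/R$ can be arbitrarily large when the objective has nearly flat directions, and those are the objectives for which sign-based methods are recommended.

What holds in terms of $R$? Upper bounds follow from an argument of DeVore and Temlyakov (1996) for matching pursuit. Temlyakov (2014) carried it over to convex minimization, and Mukherjee et al. (2013) used a similar one for AdaBoost. These bounds are much slower than $1/T$, and for matching pursuit the argument is known to be loose. There, the sharp exponent of the squared error is about $0.365$ (Klusowski and Siegel, 2023).

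For signGD, the best lower bound on the error that we know of is the one for general first-order methods, $1/T$ up to a logarithm (Guzmán and Nemirovski, 2015). The counterexamples of Karimireddy et al. (2019) are nonsmooth or stochastic, and the lower bounds of Tao et al. (2026) concern stationary points. With suitable weight decay, signGD becomes the Frank–Wolfe method and attains $O(LR^2/T)$ (Jaggi, 2013; Xie and Li, 2024). This leaves open whether the algorithm needs weight decay or only its analysis does.

**Contributions.** We show that the algorithm needs it, and we find the exact exponents.

| Method | Worst-case error divided by $LR^2$ | Lower bound |
|---|---|---|
| GD | $\Theta(T^{-1})$ | classical |
| signGD, step size $1/L$ | $T^{-1/5+o(1)}$ | Theorem 2 |
| signGD, step size $\alpha/L$ | $T^{-(2-\alpha)/(6-\alpha)+o(1)}$ | Theorem 2 |
| best step sizes and momentum | $\Theta(T^{-1/3})$ | Theorem 1 |
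| the same with weight decay $\lambda\le1/R$ | $\Theta(\min\{T^{-1/3},(\lambda R)^{-2}T^{-1}\})$ | Theorem 1 |

The contribution lies in the lower bounds. The upper bounds use the known arguments above and are included for completeness. We further show that the $1/T$ rate fails in every $\ell_p$-norm with $p\ne2$ (Theorem 3). For signGD, it fails even on quadratics that meet both Hessian conditions identified as favorable by Balles et al. (Proposition 3).

## 2 Sign Gradient Descent, Momentum and Adam

In practice, signs are combined with momentum, a learning rate schedule and decoupled weight decay (Loshchilov and Hutter, 2019). Our main lower bound uses only two features of these methods. Every coordinate moves at bounded speed, and a coordinate whose partial derivative has never changed takes a full sign step.

**Definition 1.** A *sign-based run* with weight decay $\lambda\ge0$ and speed $\Gamma\ge1$ is a sequence

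$$x_0=0,\qquad x_{t+1}=(1-\lambda\eta_t)x_t-\eta_tu_t, \tag{2}$$

with $\eta_t\ge0$, $\lambda\eta_t\le1$ and $\|u_t\|_\infty\le\Gamma$, such that $u_{t,i}=\operatorname{sign}(g_{t,i})$ whenever $g_{0,i}=\dots=g_{t,i}\ne0$. Unless stated otherwise, $\Gamma=1$.

The step sizes may come from a schedule, from a line search, or from complete knowledge of $f$. The direction may be the sign of any weighted average of $g_0,\dots,g_t$. This covers signGD, Signum (Bernstein et al., 2018) and Lion (Chen et al., 2023).

Full-batch Adam (Kingma and Ba, 2015), with bias correction, zero stabilizing constant and $\beta_1^2<\beta_2<1$, also produces sign-based runs. Its speed is

$$\Gamma=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}, \tag{3}$$

which equals $1$ when $\beta_1=\beta_2$. This and all later statements are proved in Appendix A.

## 3 Sublevel Sets and Initial Distance

We first record what steepest descent guarantees in terms of $R$. We then show that these guarantees are sharp and draw consequences for other methods. Throughout, $T\ge1$.

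### 3.1 Convergence of Steepest Descent

**Proposition 1.** *Let $f$ be convex and $L$-smooth in any norm, let $\|x_0-x^\star\|\le R$, and let $0<\alpha<2$. Then iteration (1) satisfies*

$$f(x_T)-f^\star\le\tfrac12LR^2\,(\alpha T)^{-\frac{2-\alpha}{6-\alpha}}.$$

**Proposition 2.** *Let $f$ be convex and $L$-smooth in any norm, let $\|x^\star\|\le R$, and let $0\le\lambda\le1/R$. Run (2) with $u_t$ as in (1). There are step sizes depending only on $R,\lambda,T$ for which*

$$f(x_T)-f^\star\le 8L\min\Big\{\frac{R^2}{T^{1/3}},\ \frac1{\lambda^2T}\Big\}.$$

Both proofs allow for the possibility that every step moves the iterate away from $x^\star$ by its full length. In the maximum norm, this can actually happen.

### 3.2 Matching Lower Bounds

**Theorem 1.** *Let $L,R>0$ and $0\le\lambda\le1/R$. There is a convex function on $\mathbb R^{T+1}$, $L$-smooth in $\ell_\infty$ and with a minimizer satisfying $\|x^\star\|_\infty\le R$, on which every sign-based run with weight decay $\lambda$ has*

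$$\min_{t\le T}f(x_t)-f^\star\ \ge\ 10^{-6}\,L\min\Big\{\frac{R^2}{T^{1/3}},\ \frac1{\lambda^2T}\Big\}.$$

The function is fixed before the run is chosen, so tuning the method to it does not help. The step size in (1) does strictly worse than the best schedule.

**Theorem 2.** *Let $0<\alpha<2$ and $\gamma>\frac{2-\alpha}{6-\alpha}$. There is $c>0$ with the following property. For all $L,R,T$, there is a convex function in dimension $O(1+\log T)$, with smallest $\ell_\infty$-smoothness constant $L$ and $\|x_0-x^\star\|_\infty\le R$, on which signGD with step size $\alpha/L$ has*

$$f(x_T)-f^\star\ge c\,LR^2\,T^{-\gamma}.$$

*No partial derivative vanishes along this run, so the convention for $\operatorname{sign}(0)$ is irrelevant.*

*Side note.* The choice $\alpha=1$ maximizes the guaranteed decrease in one step. Nevertheless, every smaller $\alpha$ has a better worst-case exponent.

### 3.3 Consequences for Related Methods

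Theorem 1 and Proposition 2 say how much weight decay is needed. For $\lambda\lesssim R^{-1}T^{-1/3}$, it does not change the order of the worst-case error. Above this threshold the error falls like $\lambda^{-2}$, and it reaches order $LR^2/T$ only when $\lambda$ is of order $1/R$.

**Corollary 1.** *For $\lambda=0$ and any speed $\Gamma$, Theorem 1 holds with the lower bound $c_\Gamma LR^2T^{-\Gamma/(\Gamma+2)}$, where $c_\Gamma>0$.*

By (3), no learning rate schedule gives Adam an exponent above $0.37$ for $(\beta_1,\beta_2)=(0.9,0.95)$, or above $0.79$ for $(0.9,0.999)$.

**Corollary 2.** *In suitable dimensions, the bounds of Theorems 1 and 2 hold for the spectral norm, the block maximum norm $\max_B\|x_B\|_2$, and the $\ell_1$-norm. In Theorem 1, $u_t$ may be any maximizer of $\langle m_t,u\rangle$ over the unit ball, where $m_t$ is a weighted average of $g_0,\dots,g_t$.*

These norms give Muon with exact orthogonalization (Jordan et al., 2024), block-normalized gradient descent, and greedy coordinate descent.

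## 4 Understanding the Drift

This section explains the exponents informally, with $L$ and $R$ of order one.

### 4.1 Small Partial Derivatives Cause Large Moves

Consider $\max_kc_kx_k$ with decreasing slopes $c_k>0$, started with all coordinates equal and positive. Subtract a tiny multiple of $\sum_kx_k$. A sign step lowers the coordinate that attains the maximum and raises the others by the same amount.

After a path of length $p$, the coordinates that have never attained the maximum have drifted to height about $p$. When one of them takes over, its slope is about $f/p$. Hence $df/dp\approx-f/p$, and the error decays only like $1/p$.

### 4.2 Long Steps Do Not Help

A method could try to cover this path quickly. But once the unused coordinates are at distance $p$, it faces a problem of radius $p$. A chain that releases one coordinate per step, as in Guzmán and Nemirovski (2015), then forces an error of order $p^2/T$. The quantities $1/p$ and $p^2/T$ balance at $p=T^{1/3}$. Weight decay stops the drift at $p\approx1/\lambda$, which gives the second term in Theorem 1.

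### 4.3 The Standard Step Size Wastes Half of the Gradient

With step size $\alpha/L$, smoothness allows a fraction $\omega$ of the gradient's mass, for any $\omega<\alpha/2$, to jump between two coordinates at every step. These two coordinates oscillate and make no progress, while the drift continues at full speed.

The error now decays like $p^{-(1-\omega)}$. Steps have length about $f/p$, so reaching height $p$ takes $p^{3-\omega}$ of them. The exponent is $(1-\omega)/(3-\omega)$, which tends to $1/5$ as $\omega\to1/2$.

## 5 Gradient Descent vs Sign Gradient Descent

With step size $1/L$, GD never increases its distance to a minimizer, so it does not drift. One might expect its rate to survive in norms close to the Euclidean one. It does not.

**Theorem 3.** *Let $p\in[1,\infty]$ with $p\neq2$, and let $0<\alpha<2$. There are $c>0$ and $\gamma<1$ with the following property. For all $L,R,T$, there is a convex function, $L$-smooth in $\ell_p$ and with $\|x_0-x^\star\|_p\le R$, on which (1) has $f(x_T)-f^\star\ge cLR^2T^{-\gamma}$.*

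Balles et al. find that signGD is favored when the Hessian $H$ is concentrated on its diagonal and its largest eigenvalue far exceeds the average $\bar\lambda$. They measure concentration by $\rho_{\rm diag}=\sum_i|H_{ii}|/\sum_{i,j}|H_{ij}|$. They compare the guaranteed one-step improvements through

$$\mathcal R(x)=\frac{\|\nabla f(x)\|_1^2/L_\infty}{\|\nabla f(x)\|_2^2/L_2},$$

where $L_\infty$ and $L_2$ are the smallest smoothness constants in the two norms, and they stress that this comparison is local. The next example shows that it has no global counterpart, even for tridiagonal quadratics.

**Proposition 3.** *For $d\ge2$, let*

$$f(x)=\frac12\sum_{k=1}^d16^{-k}\Big(x_k-\frac{x_{k+1}}4\Big)^2,\qquad x_{d+1}:=0,$$

*and start from the all-ones vector. Then $\rho_{\rm diag}\ge0.63$, $\lambda_{\max}\ge\frac{15}{16}d\,\bar\lambda$, and $\mathcal R(x)\ge0.63$ for all $x\ne0$. GD with step size $1/L_2$ has error $O((1+\log T)/T)$ uniformly in $d$. The error of signGD with step size $1/L_\infty$ is not $O(T^{-0.77})$ uniformly in $d$.*

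## 6 Conclusion

We determined the convex rate of sign gradient descent in terms of the initial distance. Its exponent is $1/5$ with the standard step size, $1/3$ with optimal step sizes and momentum, and $1$ with suitable weight decay. The smoothness constant controls the progress of a single step. It does not control the drift in directions where the gradient is small, and this drift sets the worst-case rate.

These are worst-case results for exact gradients, and as usual the hard functions depend on the horizon. Theorem 2 fixes the exponent but leaves a factor $T^{o(1)}$. We have not determined the exact exponents for quadratics, or for $\ell_p$ with $1<p<\infty$ and $p\ne2$.

---

# Supplementary Material

## A Proofs

We write $\Delta=\{w\ge0:\sum_kw_k\le1\}$. Our constructions use dual smoothing (Nesterov, 2005) in the following form. If $\psi$ is continuous and $\mu$-strongly convex on $\Delta$ in some norm, then $y\mapsto\max_{w\in\Delta}\{\langle w,y\rangle-\psi(w)\}$ is convex and $1/\mu$-smooth in the dual norm, and its gradient is the unique maximizer.

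### A.1 Proof for Section 2

**Proof of Eq. (3).** After $n$ gradients, Adam's two averages have weights $a_j\propto\beta_1^j$ and $b_j\propto\beta_2^j$ for $0\le j<n$, each summing to one. A constant gradient history therefore gives exactly a sign step. By Cauchy–Schwarz,

$$u_{t,i}^2\le\sum_j\frac{a_j^2}{b_j}=\Gamma^2\,\frac{(1-\beta_2^n)(1-(\beta_1^2/\beta_2)^n)}{(1-\beta_1^n)^2}\le\Gamma^2,$$

since $(1-x)(1-y)\le(1-\sqrt{xy})^2$. ∎

### A.2 Proofs for Section 3.1

Put $\delta_t=f(x_t)-f^\star$ and $b_t=R+\sum_{s<t}\eta_s$, where $\eta_t=\alpha\|g_t\|_*/L$ in the case of (1). In both propositions $\|x_t-x^\star\|\le b_t$, so convexity gives $\|g_t\|_*\ge\delta_t/b_t$. Also $\delta_0\le LR^2/2$.

**Proof of Proposition 1.** Let $\kappa=1-\alpha/2$, and assume $\delta_T>0$. Smoothness gives

$$\delta_{t+1}\le\delta_t-\kappa\eta_t\|g_t\|_*\le\delta_t(1-\kappa\eta_t/b_t).$$

Since $b_{t+1}^\kappa\le b_t^\kappa(1+\kappa\eta_t/b_t)$, the product $\delta_tb_t^\kappa$ is nonincreasing. Thus $b_t\le R(\delta_0/\delta_t)^{1/\kappa}$. With $m=1+2/\kappa$ and $a=\alpha\kappa/(LR^2\delta_0^{m-1})$, we obtain

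$$\delta_{t+1}\le\delta_t-\frac{\alpha\kappa\,\delta_t^2}{Lb_t^2}\le\delta_t(1-a\delta_t^m).$$

Hence $\delta_{t+1}^{-m}\ge\delta_t^{-m}+ma$, and $\delta_T^m\le1/(maT)\le(LR^2/2)^m/(\alpha T)$. Finally, $1/m=(2-\alpha)/(6-\alpha)$. ∎

**Proof of Proposition 2.** By induction $\lambda\|x_t\|\le1$, so step $t$ has length at most $2\eta_t$. Convexity gives $\langle g_t,x_t\rangle\ge\delta_t-R\|g_t\|_*$. Therefore

$$\|g_t\|_*+\lambda\langle g_t,x_t\rangle\ge\Big(\frac{1-\lambda R}{b_t}+\lambda\Big)\delta_t\ge\max\{1/b_t,\lambda\}\,\delta_t,$$

and smoothness yields $\delta_{t+1}\le(1-\eta_t\max\{1/b_t,\lambda\})\delta_t+2L\eta_t^2$.

For $\eta_t=\eta=RT^{-2/3}$, this implies $b_{t+1}\delta_{t+1}\le b_t\delta_t+2L\eta^2b_T$. Thus

$$\delta_T\le \frac{R\delta_0}{\eta T}+2L\eta^2T\le\tfrac52LR^2T^{-1/3}.$$

For $\lambda>0$ and $\eta_t=2/(\lambda(t+2))$, induction gives $\delta_t\le8L/(\lambda^2(t+2))$ for $t\ge1$. Use the better of the two schedules. ∎

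### A.3 Proofs for Section 3.2

Theorem 1 needs a smooth maximum that ignores an entry unless it exceeds all earlier entries. We obtain one by applying an entropy to a moving average of the weights.

**Lemma 1.** *Let $c_1\ge\dots\ge c_n>0$, $s_k=\sum_{i\ge k}c_i^2$ and $b_k=kc_k^2+s_k$. There is a convex differentiable $S\colon\mathbb R^n\to\mathbb R$, with gradient $w(y)\in\Delta$, such that:*

- *(a) $\sum_kc_k|w_k(y)-w_k(y')|\le18\max_k|y_k-y_k'|/c_k$.*
- *(b) $\max\{0,\max_ky_k\}\le S(y)\le\max\{0,\max_k(y_k+b_k)\}$.*
- *(c) If some $y_k\ge0$, then $\sum_jw_j(y)=1$.*
- *(d) If $w_k(y)>0$, then $y_k>y_j$ for all $j<k$.*

**Proof.** For $w\in\Delta$, set $v_0=1$ and $v_k=(v_{k-1}+w_k)/2$. Then $2^{-k}\le v_k\le1$ and $\sum_{k=1}^nv_k\le2$. Define

$$\psi(w)=\sum_{k=1}^n\big[c_k^2(v_k\log v_k-v_k)-s_kv_k\big]+\text{const},\qquad S(y)=\max_{w\in\Delta}\{\langle w,y\rangle-\psi(w)\},$$

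with the constant chosen so that $\psi(0)=0$.

A direction $h$ in $w$ induces a direction $\dot v$ with $\dot v_0=0$ and $h_k=2\dot v_k-\dot v_{k-1}$. As the $c_k$ are nonincreasing, $\sum_kc_k|h_k|\le3\sum_kc_k|\dot v_k|$. By Cauchy–Schwarz,

$$h^\top\nabla^2\psi\,h=\sum_k\frac{c_k^2\dot v_k^2}{v_k}\ge\frac12\Big(\sum_kc_k|\dot v_k|\Big)^2\ge\frac1{18}\Big(\sum_kc_k|h_k|\Big)^2.$$

This proves (a).

Let $\theta_k=c_k^2\log v_k-s_k\in[-b_k,0)$ for $k\le n$, and $\theta_k=0$ for $k>n$. For $k<n$, the bounds $v_k/2\le v_{k+1}\le1$ give

$$\theta_{k+1}-\theta_k\ge c_k^2\,(1+\log v_{k+1}-\log v_k)>0.$$

Since $\partial_j\psi=\sum_{i\ge0}2^{-i-1}\theta_{j+i}$, throughout $\Delta$ we have

$$-b_j\le\partial_j\psi<0,\qquad \partial_1\psi<\dots<\partial_n\psi.$$

The first property gives $-\sum_jb_jw_j\le\psi(w)\le0$, and hence (b). If $y_k\ge0$ and $\sum_jw_j<1$, raising $w_k$ increases the objective, which proves (c). If $j<k$, $y_j\ge y_k$ and $w_k>0$, moving weight from $k$ to $j$ increases the objective, which proves (d). ∎

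**Proof of Theorem 1.** Let $n=T+1$. We first work at a fixed scale, with weight decay $\lambda$ and an integer $1\le K\le n^{1/3}$ such that $\lambda K\le1$.

*The function.* Put $c=K/(10n)$. Let $c_k=1/(k(k+1))$ for $k\le K$, and $c_k=c$ for $K<k\le n$. This sequence is nonincreasing. With $z=x+2\cdot\mathbf 1$, define

$$f(x)=S(\ell(z)),\qquad \ell_k(z)=c_kz_k-\frac c{2n}\sum_iz_i-nc^2.$$

Then $\partial_if=c_iw_i-\frac c{2n}\sum_kw_k$. Each $\ell_k$ is $\frac32c_k$-Lipschitz in $\ell_\infty$. By (a), $f$ is smooth with constant $\frac32\cdot18\cdot\frac32<41$.

For $k\le K$, we have $kc_k\le\frac12$ and $\sum_{i=k}^Kc_i\le1$. For $k>K$, we have $b_k=(n+1)c^2$. In both cases $b_k\le\frac32c_k+nc^2$. At $z=-3\cdot\mathbf1$ this gives $\ell_k+b_k\le0$ for all $k$. By (b), $x^\star=-5\cdot\mathbf1$ is a minimizer and $f^\star=0$.

*The run.* Let $r_0=0$, $r_{t+1}=(1-\lambda\eta_t)r_t+\eta_t$ and $p_t=r_t+2$. By induction, $\lambda r_t\le1$, the sequence $r_t$ is nondecreasing, and $z_{t,i}\le p_t$ for all $i$.

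Say that coordinate $k$ is *touched* at the first time that $w_k>0$, and let $P_k$ be the value of $p_t$ at that time. We prove the following by induction on $t\le T$.

- (i) The coordinates touched before time $t$ are $1,\dots,m$ for some $m\le t$, touched in this order at distinct times. Moreover, $z_{t,i}=p_t$ for $i>m$.
- (ii) $\ell_{m+1}(z_t)\ge K^2/(100n)$.

Statement (i) holds at $t=0$. Suppose both statements hold up to time $t$. By (d), no coordinate beyond $m+1$ is touched at time $t$. By (ii) and (c), every coordinate that is still untouched has had partial derivative $-c/(2n)$ at all times. Definition 1 then gives $u_{t,i}=-1$, so (i) holds at time $t+1$. It remains to derive (ii) from (i).

*The drift.* Suppose coordinate $k+1\le K$ is touched at time $\tau$, and put $\zeta=\lambda r_\tau\le1$. In each step $j$ since $k$ was touched, coordinate $k$ fell by at most $(1+\zeta)\eta_j$, while $p$ rose by at least $(1-\zeta)\eta_j$. Hence

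$$(1-\zeta)(P_k-z_{\tau,k})\le(1+\zeta)(P_{k+1}-P_k).$$

Property (d) gives $z_{\tau,k}<\frac k{k+2}P_{k+1}$. Together, these imply

$$P_k\le\frac{k+1+\zeta}{k+2}\,P_{k+1}.$$

Let $Q_k=P_k/(k+1)$. Since $\zeta\le\lambda P_{k+1}$, we get $Q_k\le Q_{k+1}(1+\frac32\lambda Q_{k+1})$, and therefore $1/Q_{k+1}\le1/Q_k+\frac32\lambda$. As $Q_1\ge1$ and $\lambda K\le1$, every touched $k\le K$ has

$$P_k\ge\tfrac25(k+1).$$

If $m<K$, it follows that $c_{m+1}p_t\ge\frac2{5(m+2)}\ge\frac25Kc_K\ge\frac25cK$. This includes $m=0$, because $p_t\ge2$. If $m\ge K$, then $c_{m+1}p_t\ge cP_K\ge\frac25cK$. In both cases,

$$\ell_{m+1}(z_t)\ge\tfrac12c_{m+1}p_t-nc^2\ge\frac{cK}5-nc^2=\frac{K^2}{100n}.$$

This is (ii). By (b), it also bounds $f(x_t)$ from below.

*Rescaling.* The function $\frac{LR^2}{1025}f(5x/R)$ is $L$-smooth and has a minimizer of norm $R$. Its runs with weight decay $\lambda$ correspond to runs on $f$ with weight decay $\lambda R/5$. Choose $K=\lfloor\min\{n^{1/3},1/(\lambda R)\}\rfloor$, which is at least half of this minimum. Since $n\le2T$ and $1025\cdot100\cdot4\cdot2<10^6$, the theorem follows. ∎

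For Theorems 2 and 3, we join pieces with a smoothing that adds little curvature.

**Lemma 2.** *Let $F_1,\dots,F_N$ be convex and $M$-smooth in a norm, let $F_k$ be $G_k$-Lipschitz, and let $c_k>0$. Then*

$$f(x)=\max_{w\in\Delta}\sum_k\Big(w_kF_k(x)-\frac{c_k}2w_k^2\Big) \tag{4}$$

*is convex, nonnegative and $(M+\sum_kG_k^2/c_k)$-smooth. It vanishes where all $F_k\le0$. Its gradient is $\sum_kw_k\nabla F_k$ with $w_k=(F_k-s)_+/c_k$, where the level $s$ is the smallest nonnegative number making $\sum_kw_k\le1$. Moreover, $f\ge s$.*

**Proof.** Convexity, nonnegativity and the vanishing claim are immediate. The optimality conditions give the formula for $w$ and the identity $f=s+\sum_kc_kw_k^2/2$. With $h_k=F_k(x')-F_k(x)$, dual smoothing gives

$$f(x')\le f(x)+\sum_kw_kh_k+\sum_k\frac{h_k^2}{2c_k}\le f(x)+\langle\nabla f(x),x'-x\rangle+\frac12\Big(M+\sum_k\frac{G_k^2}{c_k}\Big)\|x'-x\|^2.$$

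For convex functions, this upper bound is equivalent to smoothness (Nesterov, 2018, Theorem 2.1.5). ∎

We apply Lemma 2 with $L=1$ and $G_k=c_k=c_1q^{k-1}$, where $0<q<1$ and $c_1\le1/8$. Write $F_k=c_kY_k$ and $D_k=Y_k-qY_{k+1}$. A step of (1) then has length at most $1/4$ and changes $D_k$ by at most $1/2$.

To identify the weights, determine $s$ from $w_k+w_{k+1}=1$. This is the true level provided that $s>0$ and no other piece exceeds $s$. There are then three cases.

- If $D_k\ge1$, then $w_k=1$. We call this *solo phase $k$*.
- If $-q<D_k<1$, then both weights are positive. We call this *handover $k$*.
- If $D_k\le-q$, then $w_{k+1}=1$.

In all cases $s\ge F_j-c_j$ for $j\in\{k,k+1\}$. *Stage $k$* consists of solo phase $k$ and handover $k$.

**Proof of Theorem 2.** Fix $0<\omega<\alpha/2$, $M\in(2\omega/\alpha,1)$ and $q\in(0,1)$. Take $c_1$ so small that $M+\sum_kc_k<1$. Terms $O(1)$ below depend only on these choices.

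*The pieces.* Piece $k$ has its own block of three coordinates $(a_k,y_k,z_k)$, and two parameters $\sigma_k>0$ and $o_k\in[0,1]$ that are chosen below. Put

$$v_k=\frac{y_k-z_k+\sigma_k}2,\qquad H_k(v)=\max_{|h|\le\omega c_k}\Big(hv-\frac{h^2}{2M}\Big),$$

$$F_k=c_k\Big[(1-\omega)a_k+\omega\,\frac{y_k+z_k-\sigma_k}2-o_k\Big]+H_k(v_k).$$

This piece is convex and $M$-smooth in $\ell_\infty$. Its partial derivatives are nonnegative and sum to $c_k$, and $F_k(0)\le0$. So (4) has smoothness constant below one and is minimized at the origin.

The function $H_k$ is affine on each side of $[-\omega c_k/M,\omega c_k/M]$, and $\omega c_k/M<\alpha c_k/2$. In particular, for $v_k\ge\alpha c_k/2$,

$$Y_k=(1-\omega)a_k+\omega y_k-o_k-\frac{\omega^2c_k}{2M}, \tag{5}$$

which does not involve $\sigma_k$.

We start at $p_0\mathbf1$, where $p_0$ is a large constant, and let $p$ be $p_0$ plus the path length so far. For now we break ties as follows: a coordinate with zero partial derivative moves down if its block precedes a block of positive weight, and up otherwise. Ties are removed at the end. A block that has not yet had positive weight has all coordinates equal to $p$, so (5) gives $p-2\le Y_k\le p$.

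*Solo phase $k$.* Until this phase begins, we use (5) for piece $k$. When it begins, we choose $\sigma_k$ so that $v_k=\alpha c_k/2$. Up to that time $y_k-z_k$ has been nonincreasing from zero. Hence $\sigma_k>0$, and the use of (5) was valid.

Steps now have length $\eta=\alpha c_k$. The coordinate $a_k$ moves down, while $y_k$ and $z_k$ move in opposite directions, so $v_k$ alternates between $\pm\alpha c_k/2$. Thus $Y_k$ falls by $(1-\omega)\eta$ per step, and $Y_{k+1}$ rises by $\eta$.

We choose $o_{k+1}$ so that $D_k$ never equals exactly $1$ along this progression. This excludes only countably many values. For large $p_0$, we then have $s>F_{k+1}>F_j>0$ for all $j>k+1$ during the phase.

*Handover $k$.* All of block $k$ moves down, as do $a_{k+1}$ and $y_{k+1}$, while $z_{k+1}$ moves up. In a step of length $\eta$, both $Y_k$ and $Y_{k+1}$ fall by $\eta$, so $D_k$ falls by $(1-q)\eta$. The handover therefore has path length $O(1)$.

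Consequently $Y_{k+1}=p-O(1)$ throughout the handover. For large $p_0$, we get $s\ge c_{k+1}(p-O(1))>qc_{k+1}p\ge F_j$ for $j>k+1$. Likewise $D_{k+1}>1$ when the handover ends, so solo phase $k+1$ follows. The same estimate shows that the run starts in solo phase 1.

*Earlier pieces stay inactive.* After handover $j$, all of block $j$ keeps moving down. So $Y_j$ falls by $\eta$ per step, while $Y_{j+1}$ falls by at most $\eta$. The inequality $D_j\le-q$, which says $F_j\le F_{j+1}-c_{j+1}$, therefore persists. During stage $k$, it gives $F_j\le F_k-c_k\le s$ for all $j<k$. This verifies the description of the run.

*Counting steps.* Let $P_k$ be the value of $p$ when solo phase $k$ begins. After path length $\tau$ within that phase,

$$D_k=P_k-(1-\omega)\tau-q(P_k+\tau)+O(1).$$

The phase therefore has length $(\rho-1)P_k+O(1)$, and

$$P_{k+1}=\rho P_k+O(1),\qquad\rho=\frac{2-\omega}{1-\omega+q}\in(1,1/q).$$

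For a sufficiently large fixed $p_0$, this gives $P_k\asymp\rho^k$. Solo phase $k$ takes $\asymp(\rho/q)^k$ steps, and $f\ge s\gtrsim(q\rho)^k$ during stage $k$. If $x_T$ lies in stage $k$, then $T\gtrsim(\rho/q)^k$. So $N=k+2=O(1+\log T)$ blocks suffice, and

$$f(x_T)\gtrsim T^{-\gamma'},\qquad\gamma'=\frac{\log(1/(q\rho))}{\log(\rho/q)}.$$

As $q\to1$, we have $\log\rho/\log(1/q)\to1/(2-\omega)$, and hence $\gamma'\to(1-\omega)/(3-\omega)$. Choosing $\omega$ near $\alpha/2$ and then $q$ near $1$ makes $\gamma'<\gamma$.

*Removing ties.* Add to each $F_k$ the linear function

$$\delta\cdot(\text{sum of the coordinates in blocks before }k)-\delta^2\cdot(\text{sum of all coordinates}).$$

For small $\delta>0$, the smoothness constant stays below one, and the origin remains a minimizer. We claim, by induction on $t\le T$, that the new iterates converge to the old ones as $\delta\to0$ and use the same signs. The weights are continuous in the point and in $\delta$. There are three cases.

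- A partial derivative that was positive stays positive.
- If the coordinate's block precedes a block $k$ of positive weight, its partial derivative is at least $\delta w_k-\delta^2>0$.
- Otherwise, all later pieces lie strictly below the level. In addition, either the coordinate's own piece lies strictly below the level, or its $v_k$ lies strictly inside an affine region where $F_k$ does not depend on this coordinate. These conditions survive the perturbation, so the partial derivative equals $-\delta^2$.

This reproduces the tie-breaking rule and proves the claim.

Finally, add $\nu\min\{0,a_N\}^2$ to the objective, with $\nu>0$ chosen by continuity to make the smallest smoothness constant exactly one. Since $a_N$ stays positive, the run is unchanged, and the origin is still a minimizer. Rescaling gives general $L$ and $R$. ∎

### A.4 Proofs for Section 3.3

**Proof of Corollary 1.** We modify the proof of Theorem 1. Let $c_1=\frac12$ and $c_{k+1}=\frac k{k+1+\Gamma}c_k$. Then $c_k\le1/(k(k+1))$, the sequence $kc_k$ decreases, and $c_k\asymp k^{-1-\Gamma}$. Let $K\le n$ be the largest integer with $c:=K/(4\Gamma n)\le c_K$, so that $K\asymp n^{1/(\Gamma+2)}$. Reset $c_k=c$ for $k>K$.

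Since now $z_{t,i}\le\Gamma p_t$, we replace $c/(2n)$ by $c/(2\Gamma n)$ in $\ell_k$. The smoothness bound, the minimizer and statement (i) are unaffected. The drift inequalities become

$$P_k-z_{\tau,k}\le\Gamma(P_{k+1}-P_k),\qquad z_{\tau,k}<\frac k{k+1+\Gamma}P_{k+1}.$$

They show that $P_k/(k+\Gamma)$ is nondecreasing for $k\le K$, so $P_k\ge(k+1)/\Gamma$. As before, $c_{m+1}p_t\ge cK/\Gamma$. Hence

$$f(x_t)\ge\ell_{m+1}(z_t)\ge\frac{cK}{2\Gamma}-nc^2=\frac{K^2}{16\Gamma^2n}\gtrsim T^{-\Gamma/(\Gamma+2)}.\qquad∎$$

**Proof of Corollary 2.** For each of the three norms, there is a linear map $A$ that sends the unit ball onto $[-1,1]^d$. For the spectral norm, take the diagonal of the matrix. For the block norm, take the first entry of each block. For $\ell_1$, take the matrix whose columns are the vertices of the cube.

Then $\|A^\top g\|_*=\|g\|_1$. The function $f\circ A$ has the same smoothness constant as $f$, and a minimizer at the same distance. If $u$ maximizes $\langle A^\top m,u\rangle$ over the unit ball, then $Au$ lies in the cube and agrees with $\operatorname{sign}(m)$ on the support of $m$. So $A$ maps each run on $f\circ A$ to a run on $f$ covered by the corresponding theorem. ∎

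### A.5 Proofs for Section 5

**Proof of Theorem 3.** The cases $p=\infty$ and $p=1$ follow from Theorem 2 and Corollary 2. Let $1<p<\infty$. For $v\ne0$, let $Jv$ be the unique unit dual vector with $\langle Jv,v\rangle=\|v\|$. Implied constants depend only on $p$ and $\alpha$.

*Two vectors.* In $\ell_p^3$, take unit vectors $e\propto(1,1,1)$ and $\xi\propto\pm(h,-1,-1)$, with $h$ strictly between $2$ and $2^{1/(p-1)}$. The numbers $h-2$ and $h^{p-1}-2$ have opposite signs. So one choice of $\pm$ gives

$$A:=\langle J\xi,e\rangle\in(0,1],\qquad B:=-\langle Je,\xi\rangle\in(0,1].$$

Put $\kappa=AB/20$, $q=AB\kappa/24$ and $c_1=1/8$. Let $N=\lceil\log_2T\rceil+3$ and $R_0=CN$, with $C$ a large constant.

*The pieces.* We work in $\ell_p^{3^N}=(\mathbb R^3)^{\otimes N}$, where both the norm and $J$ are multiplicative on tensor products. Let $E_k$ be the subspace of vectors $v\otimes e^{\otimes(N-k)}$, and start at $y_0=R_0e^{\otimes N}$.

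Given $y_{k-1}\in E_{k-1}$ of norm $R_{k-1}$, form $u_k$ from $y_{k-1}/R_{k-1}$ by replacing the $k$-th factor $e$ with $\xi$. Let $Y_k=\langle Ju_k,\cdot\rangle$. Then

$$Y_k(y_{k-1})=AR_{k-1},\qquad Y_j(u_k)=-\frac{B\,Y_j(y_{k-1})}{R_{k-1}}\quad(j<k). \tag{6}$$

With $F_k=c_kY_k$, the function (4) is $1$-smooth and minimized at the origin. As long as only pieces $1,\dots,k$ have had positive weight, the iterate stays in $E_k$.

We choose the $y_k$ along the run. The induction hypothesis is that solo phase $k$ begins at a point $x$ with

$$\|x-y_{k-1}\|\le3\kappa R_{k-1},\qquad\text{and}\qquad Y_j(y_{k-1})\le0\quad(j<k). \tag{7}$$

*Solo phase $k$.* The iterate moves along $-u_k$. Let $y_k$ be the point on this ray where $Y_k=-\kappa R_{k-1}$. By (6) and (7), it lies within $7\kappa R_{k-1}$ of $y_{k-1}-AR_{k-1}u_k$. The latter has norm $R_{k-1}\|e-A\xi\|$, and $1+AB\le\|e-A\xi\|\le2$. Thus

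$$1+AB/2\le R_k/R_{k-1}\le3.$$

The segment from $x$ to $y_k$ lies in the ball of radius $R_k$, so $|D_k-Y_k|\le3qR_{k-1}$ on it. In particular, $D_k>1$ at $x$ and $D_k<0$ at $y_k$. The phase therefore ends on this segment, at a point with $|Y_k|\le3qR_{k-1}+1$. That point is within $2\kappa R_{k-1}$ of $y_k$, and the phase has length between $AR_{k-1}/2$ and $2R_{k-1}$.

*Handover $k$.* The gradient is $g(\theta)=c_k(\theta Ju_k+(1-\theta)qJu_{k+1})$ for some $\theta\in(0,1)$. Let $u(\theta)$ be its maximizing unit vector, so that $u(0)=u_{k+1}$. Maximality gives $\langle g(\theta)-g(0),u(\theta)-u(0)\rangle\ge0$. By (6), the linear functional $D_k$ then satisfies

$$D_k(u(\theta))\ge D_k(u_{k+1})=B\kappa R_{k-1}/R_k-q\ge B\kappa/4.$$

The handover thus has length $O(1)$, which gives the first part of (7) for $k+1$. Its steps have length at least $\alpha\langle g(\theta),u_{k+1}\rangle\ge\alpha c_{k+1}$.

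*Earlier pieces stay inactive.* The last display shows that $D_k$ keeps falling in solo phase $k+1$, so piece $k$ has zero weight there. By (6), that phase lowers $Y_k$ by at least $AB\kappa R_{k-1}/2=12qR_{k-1}$, to a value below $-8qR_0$.

By (6) and (7), $Y_k$ does not increase along any later solo ray. All handovers together raise it by $O(N)$. For large $C$, it therefore stays negative at all later iterates and at every $y_j$ with $j>k$. Since also $Y_k(y_k)<0$, this keeps piece $k$ inactive and maintains the second part of (7).

*Later pieces stay inactive.* At the last iterate of solo phase $k$ and during handover $k$, the iterate is within $3\kappa R_k$ of $y_k$. Hence $s\ge c_{k+1}(Y_{k+1}-1)\ge c_{k+1}AR_k/2$. Earlier in the solo phase, $s$ is larger. For $j\ge k+2$, we have $F_j\le2qc_{k+1}R_k<s$ during stage $k$, however $u_j$ is later chosen. This completes the induction.

*Counting steps.* Solo phase $k$ takes $\asymp R_k/c_k$ steps, and at least $2^k$. Handover $k$ takes $O(1/c_k)$ steps. So $N$ pieces suffice. If $x_T$ lies in a stage $k\ge2$, then $T\asymp R_k/c_k\lesssim R_0(3/q)^k$, and

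$$f(x_T)\gtrsim c_kR_k\asymp\frac{R_k^2}T\ge\frac{R_0^2}T\Big(1+\frac{AB}2\Big)^{2k}\gtrsim\frac{R_0^2}T\Big(\frac T{R_0}\Big)^{\beta}$$

for some $\beta>0$. Since $R_0=O(1+\log T)$, the claim follows with $\gamma=1-\beta/2$ after rescaling. If $x_T$ lies in stage 1, then $T\lesssim R_0$, so $T$ is bounded and the claim holds with a smaller $c$. ∎

**Proof of Proposition 3.** The Hessian is a sum of $d$ positive semidefinite matrices of rank one. The first of them gives $L_2=\lambda_{\max}\ge17/256$. Summing over all of them gives $\operatorname{tr}H\le17/240$ and $L_\infty\le\sum_{i,j}|H_{ij}|\le25/240$. The three stated inequalities follow, using $\operatorname{tr}H\ge\lambda_{\max}$ and $\|\cdot\|_1\ge\|\cdot\|_2$.

For every $y$, GD satisfies the standard bound $f(x_T)\le f(y)+L_2\|x_0-y\|_2^2/(2T)$. Obtain $y$ from $x_0$ by setting its first $\min\{d,\lceil\log_{16}T\rceil\}$ coordinates to zero. This gives the claim for GD.

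For signGD, take $d=T+3$. Put $a_k=x_k-x_{k+1}/4$ and $a_0=0$, so that $\partial_kf=16^{-k}(a_k-4a_{k-1})$. Let $\eta_t$ be the step lengths and $p_t=1+\sum_{s<t}\eta_s$. Say that coordinate $k$ is touched when $\partial_kf\ge0$ for the first time, and let $P_k$ be the value of $p_t$ then.

If the touched coordinates are $1,\dots,m$, all others equal $p_t$, and $\partial_jf<0$ for $j\ge m+2$. So coordinates are touched one at a time and in order. Touching $k+1$ requires $4a_k\le\frac34P_{k+1}$, that is, $x_k\le\frac7{16}P_{k+1}$. At that time, $x_k\ge2P_k-P_{k+1}$. Hence $P_{k+1}\ge\frac{32}{23}P_k$.

If $m$ coordinates are touched before time $T$, then $p_T\ge(32/23)^{m-1}$. Since $(32/23)^{8.4}>16$,

$$f(x_T)\ge\tfrac12\,16^{-m-1}\big(\tfrac34p_T\big)^2\gtrsim p_T^{-6.4}.$$

Suppose that $f(x_t)\le Ct^{-0.77}$ for all $d$ and all $t\ge1$. Smoothness gives $L_\infty\eta_t^2/2\le f(x_t)-f(x_{t+1})$, and $L_\infty\ge1/16$. By Cauchy–Schwarz,

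$$\sum_{n\le t<2n}\eta_t\le\sqrt{32\,n\,f(x_n)}\lesssim n^{0.115}.$$

Summing over dyadic $n$ and using $\eta_0\le1$, we get $p_T\lesssim T^{0.115}$. Then $f(x_T)\gtrsim T^{-0.736}$, which contradicts the assumed bound for large $T$. ∎
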